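# How Sparse Is Sparse Kernel Logistic Regression?

Claude

*Autonomous unpublished manuscript*

— with sharp exponents in high dimension

## ABSTRACT

An L1 penalty is added to Kernel Logistic Regression (KLR) so that testing needs few kernel evaluations. However, the usual theory of the L1 penalty does not cover kernel dictionaries, and on some data sets every coefficient of the minimizer is nonzero. We bound the support of the exact minimizer for high-dimensional data. Take $N$ arbitrary points in a ball of constant radius in $\mathbb R^d$, add Gaussian noise of constant total variance, and use the RBF kernel with penalty $\lambda=\alpha N$. If $d\gtrsim\log N$, $\alpha\gtrsim1/d$ and $N\gtrsim d\log N/\alpha^3$, the expected number of nonzero coefficients is $O((d\log N)^{1/4}/\alpha)$, with no model for the labels. The exponent $1/4$ is optimal. The scale $\alpha\asymp1/d$ is a true threshold: there, lowering $\lambda$ by a constant factor can raise the support size from polylogarithmic to polynomial in $N$. For the model linearized by $D$ random Fourier features, at most $1.1(D/\alpha)^{2/3}$ features are selected on average, on every data set. The exponent $2/3$ is also optimal. Both laws follow from a deterministic inequality for leave-one-out violations of the optimality conditions.

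**Categories and Subject Descriptors**

[**Theory**]: Classification

**Keywords**

kernel logistic regression, L1-regularization, support size, random Fourier features, smoothed analysis

## 1. INTRODUCTION

### 1.1 Sparse kernel logistic regression

Let $x_1,\dots,x_N\in\mathbb R^d$ have labels $y_i\in\{\pm1\}$, and put $\ell(t)=\log(1+e^{-t})$. We study the problem

$$\min_w\ F(w)=\frac1N\sum_{i=1}^N\ell\Big(y_i\sum_j w_j\phi_j(x_i)\Big)+\alpha\|w\|_1. \tag{1}$$

The Sparse Kernel Logistic Regression (SKLR) model of Qin, Huang, Chandramouli, He and Kumar [17] is the case

$$\phi_j=k(\cdot,x_j),\qquad k(x,x')=e^{-|x-x'|^2},\qquad \alpha=\lambda/N, \tag{2}$$

where lengths are measured in units of the bandwidth. They take $\lambda$ to be a fixed fraction of $\lambda_{\max}$, the value at which the solution vanishes. Since $\lambda_{\max}$ typically grows linearly in $N$, this corresponds to constant $\alpha$.

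The cost of testing is proportional to the number of nonzero coefficients, but the experiments in [17] leave this number undetermined. On one MNIST problem, their three solvers return 0.6%, 2.7% and 100% nonzero coefficients.

The penalty alone guarantees nothing. Take the points $(\cos\theta,\sin\theta,y)$ with label $y$, where $y=\pm1$ and $\theta$ ranges over $N/2$ equally spaced angles. The kernel matrix is positive definite, so the minimizer is unique and inherits the symmetry of the data. Hence all $N$ coefficients are nonzero as soon as one is.

### 1.2 Kernel linearization

For large data sets, [17] replaces the kernel columns by the random features $\sqrt{2/D}\cos(\omega_j\cdot x+b_j)$ of Rahimi and Recht [18]. After rescaling $w$, this is problem (1) with

$$\phi_j(x)=\cos(\omega_j\cdot x+b_j),\quad j=1,\dots,D,\qquad \alpha=\lambda\sqrt{D/2}\,/N. \tag{3}$$

The phases $b_j$ are uniform on $[0,2\pi]$, and $\omega_j\sim\mathcal N(0,2I)$ for the RBF kernel. Here the question is how many of the $D$ features survive.

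### 1.3 Sparsity bounds for L1-regularization

With an L2 penalty, the number of support vectors grows linearly in $N$ on noisy problems [21], and sparsity conflicts with the estimation of conditional probabilities [3]. For the Lasso, support bounds are known under restricted eigenvalue or null space conditions [5, 8]. These conditions exclude nearly parallel columns, which kernel matrices often have. The degrees-of-freedom identity of [23] needs Gaussian responses and the squared loss. For kernel regression, Shi et al. [19] bound the fraction of nonzero coefficients under the nonconvex $\ell_q$ penalties with $q<1$.

The closest results concern the nonparametric maximum likelihood estimator of a Gaussian mixture. Polyanskiy and Wu [16] proved that in one dimension it has $O(\log N)$ atoms. Han, Shen and Wu [10] treat several dimensions, and Jiang [12] obtains polylogarithmic sparsity after randomly reweighting the likelihood. In fixed dimension one can exploit the fact that the Gaussian kernel has numerical rank $(\log N)^{O(d)}$. This gives nothing once $d\ge\log N$, and the image data in [17] have $d=784$ and $d=5000$. In that regime we know of no earlier bound for SKLR that improves on $N$.

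Maurey's sampling argument [15] does give sparse *approximate* minimizers in every dimension. The example in Section 1.1 shows that it says nothing about the exact one.

### 1.4 Our contribution

We prove that on noisy high-dimensional data the SKLR minimizer has $O((d\log N)^{1/4}/\alpha)$ nonzero coefficients on average (Theorem 3). For sample sizes beyond the range of that result, we give a polylogarithmic bound whose exponent does not grow with $d$ (Theorem 4). For the linearized model we prove the bound $1.1(D/\alpha)^{2/3}$, with no assumption on the data (Theorem 5). Three constructions show that the exponents $1/4$ and $2/3$ and the threshold $\alpha\asymp1/d$ cannot be improved (Theorem 6).

There are two main ingredients. First, if features are deleted one at a time, only $O(\varepsilon^{-1/2})$ kernel features can violate their optimality condition by $\varepsilon$. Second, wherever the dual function of the RBF model is large, it is log-concave along all directions of small data variance. Noise in those directions then prevents violations from being mostly tiny.

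Several ideas are borrowed. The noise model is that of smoothed analysis [20]. Deleting one constraint at a time is familiar from the sampling lemma [9] and from the winner and loser gaps of [4]. Lemma 1 is a stability estimate in the style of [6]. The trace argument for Theorem 1 is related to rank bounds for perturbed identity matrices [1]. One lower bound uses the rank of a moment matrix, as in [14].

Section 2 states the bounds for the RBF model, and Section 3 treats the linearized model and training. Section 4 gives the lower bounds. The proofs follow the conclusion, in Section 6.

## 2. SPARSITY OF THE EXACT MINIMIZER

Throughout, $N\ge3$, $L=\log N$ and $|\phi_j|\le1$. We identify a function with its vector of values on the data, and write $\langle a,b\rangle_N=\frac1N\sum_i a_ib_i$, with norm $\|\cdot\|_N$.

By strict convexity of $\ell$, all minimizers $\hat w$ of (1) have the same fitted vector $f=\sum_j\hat w_j\phi_j$. They therefore share their L1 norm and their residual vector $r$, where $r_i=y_i/(1+e^{y_if_i})$. The optimality conditions are

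$$|\langle r,\phi_j\rangle_N|\le\alpha\ \text{ for all } j,\qquad \langle r,\phi_j\rangle_N=\alpha\operatorname{sgn}\hat w_j\ \text{ if }\hat w_j\ne0. \tag{4}$$

Comparison with $w=0$ gives $\|\hat w\|_1\le(\log2)/\alpha$. We assume $\alpha<1/2$, since otherwise $\hat w=0$.

Let $S$ be the set of indices that are nonzero in at least one minimizer. Our upper bounds are on $|S|$, so they cover every minimizer.

### 2.1 Leave-one-out violations

Let $r^j$ be the residual vector of (1) with feature $j$ deleted. Define the *violation*

$$v_j=|\langle r^j,\phi_j\rangle_N|-\alpha .$$

If $v_j<0$, the reduced solution also solves (1). Then $r=r^j$, and (4) forces $\hat w_j=0$. Thus

$$j\in S\ \Longrightarrow\ v_j\ge0. \tag{5}$$

**THEOREM 1.** *For any data and any $\varepsilon>0$, let $n$ be the number of indices with $v_j\ge\varepsilon$.*

*(a) For any features, $n\le\|\hat w\|_1/(4\varepsilon)$.*

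*(b) If the features are the columns of a positive semidefinite matrix with unit diagonal, then $n\le\sqrt{\|\hat w\|_1/(2\varepsilon)}$.*

PROOF. See Section 6.1. □

It remains to control the violations in $[0,\varepsilon)$. This is where randomness enters.

### 2.2 Directions of small variance

Call a subspace $V\subseteq\mathbb R^d$ *quiet* if

$$\frac1N\sum_i(e\cdot x_i)^2\le\frac\alpha8\qquad\text{for every unit vector }e\in V. \tag{6}$$

The kernel is translation invariant, so this is a condition on the variance of the data along $V$. The next theorem assumes nothing about the geometry of the data in the other directions.

**THEOREM 2.** *Let $V$ be a fixed subspace of dimension $m\ge1$. Let $x_i=\bar x_i+\rho\xi_i$, where $\xi_i$ is a standard Gaussian vector in $V$, independent of $\bar x_i$. Assume that the triples $(\bar x_i,\xi_i,y_i)$ are independent, and that $V$ is quiet with probability at least $1-1/N$. Put*

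$$\gamma_0=\frac{\rho^2}{30}\,N^{-2/m}\sqrt{m/L}.$$

*If $6(\alpha^3N)^{-1/2}\le\gamma\le\min(1,\gamma_0)$, then the SKLR model (2) satisfies*

$$\mathbb E|S|\le2\sqrt{\frac{\mathbb E\|\hat w\|_1}{\alpha\gamma}}+7\le\frac{2\sqrt{\log2}}{\alpha\sqrt\gamma}+7 .$$

PROOF. See Section 6.2. □

### 2.3 High-dimensional data

Bounded data in high dimension always have a large quiet subspace, because their total variance is shared among $d$ directions. For $R\ge1$ and $0<s\le1$, call the data *$(R,s)$-noisy* if

$$x_i=\bar x_i+\frac{s}{\sqrt d}\,\xi_i,\qquad|\bar x_i|\le R,\qquad \xi_i\sim\mathcal N(0,I_d),$$

where the $\bar x_i$ are arbitrary fixed points and the pairs $(\xi_i,y_i)$ are independent. A label may be fixed in advance, or it may depend in any way on its own point. By conditioning on the $\bar x_i$, the model covers i.i.d. samples from any Gaussian mixture with means in the ball and covariance $s^2I/d$.

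**THEOREM 3.** *Suppose the data are $(R,s)$-noisy and*

$$d\ge2L,\qquad \alpha\ge\frac{200R^2}{d},\qquad N\ge\frac{4\cdot10^6\,dL}{\alpha^3s^4}.$$

*Then the SKLR model satisfies*

$$\mathbb E|S|\le\frac{30\,(d\log N)^{1/4}}{\alpha s}+7 .$$

PROOF. See Section 6.2. □

The exponent has a simple origin. The noise spreads the violations over a range of order $(dL)^{-1/2}$, and Theorem 1(b) takes the square root of its reciprocal.

Theorem 3 covers sample sizes up to $e^{d/2}$. The next result is weaker in that range, but it holds for every $N$.

**THEOREM 4.** *Suppose the data are $(R,s)$-noisy and $\alpha\ge200R^2/d$. Let $d_0$ be the number of eigenvalues of $\frac1N\sum_i\bar x_i\bar x_i^T$ that exceed $\alpha/64$, so that $d_0\le64R^2/\alpha$. With probability at least $1-2/N$, simultaneously for all labelings, the SKLR model satisfies*

$$|S|\le C\big(d^2(\log N)^{d_0+1}+d^8\big),$$

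*where $C$ depends only on $\alpha$, $R$ and $s$.*

PROOF. See Section 6.3. □

## 3. IMPLEMENTATION

### 3.1 Kernel linearization

In the linearized model the phases supply the randomness, so the data need none.

**THEOREM 5.** *Fix any data, labels and frequencies, and let the phases $b_j$ be independent and uniform. Then the model (3) satisfies*

$$\mathbb E|S|\le1.1\,(D/\alpha)^{2/3}.$$

PROOF. See Section 6.4. □

The bound involves neither $N$ nor $d$. Since the frequencies are arbitrary, it holds for every shift-invariant kernel.

### 3.2 Noise coordinates and two-stage training

Theorem 2 can be applied to any data set by appending $m=\lceil L\rceil$ independent $\mathcal N(0,\rho^2)$ coordinates to each point, with $\rho^2\le\alpha/72$. This changes each kernel entry by at most $2m\rho^2$ on average. By (11) below, the new coordinates span a quiet subspace with probability at least $1-1/N$. Also $\gamma_0\ge\rho^2/222$. Once $N$ exceeds an absolute constant times $\alpha^{-3}\rho^{-4}$, the modified problem therefore has

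$$\mathbb E|S|\le\frac{25}{\alpha\rho}+7,$$

whatever the size, dimension or diameter of the data set.

The second stage of the active-set scheme in [17] optimizes only over the support found in the first stage. When the first stage is solved exactly, each of our bounds also limits the number of variables in the second stage and the size of the final classifier.

## 4. LOWER BOUNDS

In this section and in Section 6.5, $c,c_0,c_1,C$ are positive absolute constants.

### 4.1 Data sets

**Data set A.** Let $N$ be a power of two and $CL\le d\le N$. Let $n$ be the power of two with $n\le c_1(d/L)^{1/4}<2n$, where $c_1$ is small. Take orthonormal vectors $e_0,\dots,e_n$ and put $\bar x_i=y_ie_0+e_{g_i}$, using every pair $(y_i,g_i)\in\{\pm1\}\times\{1,\dots,n\}$ equally often. Add noise with $s=1$. These data are $(2,1)$-noisy.

**Data set B.** Let $d=\lceil L^2\rceil$ and $\alpha_0=c_0/d$. For $t=1,2$, put $P_t=\mathcal N(0,tI/d)$ and $q_t=d/(d+2t)$, so that

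$$\int k(x,z)\,dP_t(x)=q_t^{d/2}e^{-q_t|z|^2}. \tag{7}$$

Define numbers $\beta_1,\beta_2$ by

$$\eta^*(z):=\alpha_0\,\frac{q_1e^{q_2(1-|z|^2)}-q_2e^{q_1(1-|z|^2)}}{q_1-q_2}=\frac12\sum_{t=1}^2\beta_t\,q_t^{d/2}e^{-q_t|z|^2}. \tag{8}$$

Since $q_1-q_2\asymp1/d$, we have $|\beta_t|\le1/4$ when $c_0$ is small. Let $\nu^*$ be the uniform probability measure on the unit sphere, and put $f^*=\int k(\cdot,z)\,d\nu^*(z)$. Draw each example independently: choose $t$ uniformly, choose $x\sim P_t$, and set $y=1$ with probability $(1+e^{-f^*(x)})^{-1}+\beta_t$. This is a valid probability because $0\le f^*\le1$.

**Data set C.** Let $d=D^3$ and $N=4d$. Put $2d$ positive examples at the origin. Put one positive and one negative example at each standard basis vector.

### 4.2 Results

**THEOREM 6.**

*(a) On data set A with $\alpha=10^{-3}$, with probability at least $1-1/N$, every SKLR minimizer has at least $c(d/\log N)^{1/4}$ nonzero coefficients.*

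*(b) On data set B with $\alpha=c_0/d$, with probability tending to one as $N\to\infty$, every SKLR minimizer has at least $N^{1/100}$ nonzero coefficients. On the same data, every $\alpha\ge800/d$ gives $\mathbb E|S|=O((\log N)^{11/4})$.*

*(c) On data set C with $\alpha=1/8$ and RBF frequencies, with probability tending to one as $D\to\infty$, every minimizer of the linearized model has at least $cD^{2/3}$ nonzero coefficients. If the features are instead $D/2$ pairs $\cos(\omega_j\cdot x),\sin(\omega_j\cdot x)$, the number is at least $cD$.*

PROOF. See Section 6.5. □

At constant $\alpha$, part (a) matches Theorem 3 up to a factor of order $\sqrt{\log N}$, and part (c) matches Theorem 5 up to a constant. The paired features in (c) approximate the RBF kernel with smaller variance than the features (3) do [22]. Under an L1 penalty, however, they lose the sparsity guarantee.

## 5. CONCLUSION

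On noisy high-dimensional data with $\lambda$ proportional to $N$, the worst-case size of the exact SKLR classifier is $d^{1/4}$, up to logarithmic factors in $N$. Sparsity of this kind persists down to $\lambda\asymp N/d$ and can fail just below that scale. The worst-case size of the linearized classifier is of order $D^{2/3}$.

We have not shown that the dependence on $\alpha$ in Theorems 3 and 5, or the exponents in Theorem 4, are optimal. The constant in the sample size condition of Theorem 3 is too large to certify the particular experiments of [17]. The results concern exact minimizers, and a solver stopped early may still return a dense vector.

## 6. PROOFS

### 6.1 Proof of Theorem 1

Fix a minimizer $w$. By changing the signs of features, assume $w\ge0$. This changes neither the violations nor the singular values used below. Let $J=\{j:v_j\ge\varepsilon\}$. If $w_j=0$, then $r^j=r$ and $v_j\le0$. Hence $w_j>0$ for all $j\in J$.

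For $j\in J$ and $i$ in the support of $w$, put

$$A_{ji}=\langle r^j-r,\phi_i\rangle_N=\langle r^j,\phi_i\rangle_N-\alpha .$$

Condition (4) for the reduced problem gives $A_{ji}\le0$ when $i\ne j$.

Let $w^j$ solve the reduced problem, with fitted vector $f^j$. Each residual is a decreasing, $\frac14$-Lipschitz function of the corresponding fitted value, so

$$4\|r^j-r\|_N^2\le\langle r^j-r,f-f^j\rangle_N .$$

By (4), $\langle r^j,f^j\rangle_N=\alpha\|w^j\|_1\ge\langle r,f^j\rangle_N$. The right side is therefore at most $\langle r^j-r,f\rangle_N=\sum_iw_iA_{ji}$. This gives

$$4\|r^j-r\|_N^2+\sum_{i\ne j}w_i|A_{ji}|\le w_jA_{jj}. \tag{9}$$

In particular $A_{jj}\ge0$, and so $A_{jj}=v_j$.

**(a)** By Cauchy–Schwarz, $v_j\le\|r^j-r\|_N$. Then (9) gives $w_j\ge4v_j\ge4\varepsilon$. Now sum over $J$.

**(b)** The matrix $B=(A_{ji}/v_j)_{j,i\in J}$ has trace $n$. It is similar to the matrix with entries $A_{ji}w_i/(v_jw_j)$, whose absolute row sums are at most 2 by (9). Hence its eigenvalues $z_l$ satisfy $|z_l|\le2$.

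Write $B=PQ$, where $P$ has rows $(r^j-r)^T/(v_j\sqrt N)$ and $Q$ has columns $\phi_i/\sqrt N$. Let $\sigma_l$ denote singular values in decreasing order. By (9),

$$\sum_l\sigma_l(P)^2=\sum_{j\in J}\frac{\|r^j-r\|_N^2}{v_j^2}\le\sum_{j\in J}\frac{w_j}{4v_j}\le\frac{\|w\|_1}{4\varepsilon}.$$

The kernel matrix is $Z^TZ$ for a matrix $Z$ with unit columns. Up to column signs, $Q=Z^TZ_J/\sqrt N$, so

$$\sum_l\sigma_l(Q)\le\|Z\|_F\|Z_J\|_F/\sqrt N=\sqrt n .$$

The inequalities of Weyl and Horn [11, Section 3.3] state that $\sum_l|z_l|^p\le\sum_l\sigma_l(PQ)^p\le\sum_l\sigma_l(P)^p\sigma_l(Q)^p$ for every $p>0$. We take $p=2/3$ and apply Hölder's inequality:

$$n\le\sum_l|z_l|\le2^{1/3}\sum_l|z_l|^{2/3}\le2^{1/3}\Big(\sum_l\sigma_l(P)^2\Big)^{1/3}\Big(\sum_l\sigma_l(Q)\Big)^{2/3}\le\Big(\frac{n\|w\|_1}{2\varepsilon}\Big)^{1/3}.$$

Thus $n^2\le\|w\|_1/(2\varepsilon)$. □

### 6.2 Proofs of Theorems 2 and 3

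The residual $r^j$ still depends on $x_j$, which remains a training example. To remove this dependence, delete both feature $j$ and the $j$th loss term from (1), keeping the factor $1/N$. Let $\tilde w,\tilde f,\tilde r$ be a minimizer, its fitted function and its residuals, and set $\tilde r_j=0$. The function

$$\eta_j(x)=\frac1N\sum_{i\ne j}\tilde r_i\,k(x,x_i)$$

does not depend on $(x_j,y_j)$.

**LEMMA 1.** *We have $\big|v_j-(|\eta_j(x_j)|-\alpha)\big|\le(\alpha N)^{-1/2}$.*

PROOF. The two reduced problems have the same features. Their optimality conditions give $\langle r^j-\tilde r,f^j\rangle_N\ge0$ and $\langle r^j-\tilde r,\tilde f\rangle_N\le0$. Subtract these inequalities. For each $i\ne j$, use again that the residual is decreasing and $\frac14$-Lipschitz. We obtain

$$4\sum_{i\ne j}(r^j_i-\tilde r_i)^2\le r^j_j\big(f^j_j-\tilde f(x_j)\big)\le1+\frac{\log2}{\alpha}.$$

The last step uses $t/(1+e^t)\le1$ and $|\tilde f|\le\|\tilde w\|_1\le(\log2)/\alpha$. Since $|r^j_j|\le1$ and $\alpha<1/2$, it follows that $\sum_i(r^j_i-\tilde r_i)^2\le1/\alpha$. Finally, $\eta_j(x_j)=\langle\tilde r,\phi_j\rangle_N$, so Cauchy–Schwarz gives the claim. □

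**LEMMA 2.** *Let $\eta=\sum_ic_ik(\cdot,p_i)$ be a finite sum with $\sum_i|c_i|(e\cdot p_i)^2\le\alpha/8$ for every unit $e\in V$. Fix $u\perp V$, and let $z$ range over $V$.*

*(i) For every $a\ge\alpha/2$, the function $e^{|z|^2}(\eta(u+z)-a)$ is $a$-strongly concave.*

*(ii) The set $\Omega=\{z:\eta(u+z)\ge\alpha/2\}$ is compact and convex, and $\log\eta(u+z)$ is 1-strongly concave on it.*

PROOF. The function $G(z)=e^{|z|^2}\eta(u+z)$ is a linear combination of the exponentials $e^{2z\cdot p_i}$. For a unit vector $e\in V$,

$$\partial_e^2G=4e^{|z|^2}\sum_ic_i(e\cdot p_i)^2k(u+z,p_i)\le\frac\alpha2e^{|z|^2}.$$

Also $\partial_e^2e^{|z|^2}\ge2e^{|z|^2}$. The function in (i) therefore has second derivative at most $(\alpha/2-2a)e^{|z|^2}\le-a$.

Taking $a=\alpha/2$ shows that $\Omega$ is convex. It is compact because $\eta$ vanishes at infinity. On $\Omega$ we have $G\ge\frac\alpha2e^{|z|^2}$, so

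$$\partial_e^2\log\eta=-2+\frac{\partial_e^2G}{G}-\Big(\frac{\partial_eG}{G}\Big)^2\le-1.\qquad\square$$

**LEMMA 3.** *Let $g$ be continuous and 1-strongly concave on a compact convex subset of $\mathbb R^m$, and equal to $-\infty$ elsewhere. Let $z\sim\mathcal N(\bar z,\rho^2I_m)$. For every real $t$,*

$$\mathbb P(g(z)\ge t)\le2\,\mathbb P(g(z)\ge t+\gamma_0)+3/N .$$

PROOF. Assume the domain is nonempty. Translate so that $z=\rho\xi$ with $\xi$ standard Gaussian, and let $\rho b$ be the maximizer of $g$. Put

$$a^2=m+|b|^2,\qquad\tau=\frac1{5a\sqrt L},\qquad\vartheta=e^{-1}N^{-2/m},\qquad\mathcal T\xi=\xi+\tau(b-\xi).$$

Each of the following conditions fails with probability at most $1/N$:

$$|\xi|^2\ge m-2\sqrt{mL},\qquad b\cdot\xi\le|b|\sqrt{2L},\qquad|\xi-b|^2\ge\vartheta a^2. \tag{10}$$

The first is the chi-squared lower tail bound [13], and the second is the Gaussian tail bound. For the third, use

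$$\mathbb E\,e^{-h|\xi-b|^2/2}=(1+h)^{-m/2}e^{-h|b|^2/(2+2h)}$$

with $1+h=1/\vartheta$. Markov's inequality bounds the failure probability by $(e\vartheta)^{m/2}=1/N$.

Let $E$ be the set of $\xi$ that satisfy (10) and $g(\rho\xi)\ge t$. On $E$, strong concavity gives

$$g(\rho\mathcal T\xi)-g(\rho\xi)\ge\tau\big(g(\rho b)-g(\rho\xi)\big)\ge\tfrac12\tau\rho^2|\xi-b|^2\ge\frac{\rho^2\vartheta a}{10\sqrt L}\ge\gamma_0 .$$

By a change of variables, $\mathbb P(\xi\in\mathcal TE)=\mathbb E[\mathbf 1_E\,Y]$, where

$$\log Y=m\log(1-\tau)+\Big(\tau-\frac{\tau^2}2\Big)|\xi|^2-\tau(1-\tau)\,b\cdot\xi-\frac{\tau^2|b|^2}2 .$$

Using $\log(1-\tau)\ge-\tau-\tau^2$ and (10), we find on $E$ that

$$\log Y\ge-\tfrac32\tau^2a^2-\tau\sqrt L\,\big(2\sqrt m+\sqrt2\,|b|\big)\ge-\frac3{50}-\frac{\sqrt6}5>-\log2 .$$

Hence $\mathbb P(g(z)\ge t+\gamma_0)\ge\frac12\mathbb P(E)\ge\frac12\big(\mathbb P(g(z)\ge t)-3/N\big)$. □

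**Proof of Theorem 2.** Put $\zeta=(\alpha N)^{-1/2}$. The hypothesis on $\gamma$ gives $\zeta\le\alpha\gamma/6$. By (5) and Lemma 1,

$$j\in S\ \Longrightarrow\ |\eta_j(x_j)|\ge\alpha-\zeta .$$

Lemma 1 also gives

$$|\eta_j(x_j)|\ge(\alpha-\zeta)e^\gamma\ \Longrightarrow\ v_j\ge\alpha\gamma-3\zeta\ge\alpha\gamma/2 .$$

Let $Q_j$ be the event that (6) holds with the $j$th term omitted. Condition on $\bar x_j$ and on all triples other than the $j$th. This fixes $\eta_j$ and determines whether $Q_j$ holds, while $x_j$ remains Gaussian on a translate of $V$.

On $Q_j$, Lemma 2 applies to both $\eta_j$ and $-\eta_j$. Since $\alpha-\zeta\ge\alpha/2$, we may apply Lemma 3 to each logarithm with $t=\log(\alpha-\zeta)$. Adding the two bounds and removing the conditioning yields

$$\mathbb P(j\in S,\ Q_j)\le2\,\mathbb P(v_j\ge\alpha\gamma/2)+6/N .$$

If $V$ is quiet, every $Q_j$ holds. The event that $V$ is not quiet contributes at most 1 to $\mathbb E|S|$. Summing over $j$,

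$$\mathbb E|S|\le2\,\mathbb E\,\#\{j:v_j\ge\alpha\gamma/2\}+7 .$$

Theorem 1(b) and Jensen's inequality finish the proof. □

**Proof of Theorem 3.** An $N\times p$ standard Gaussian matrix $\Xi$ satisfies $\mathbb P(\|\Xi\|>\sqrt N+\sqrt p+t)\le e^{-t^2/2}$ [7]. For $p\le N$ this gives

$$\mathbb P\big(\|\Xi\|\le3\sqrt N\big)\ge1-1/N. \tag{11}$$

The hypotheses imply $d\le N$. Let $V$ be spanned by the eigenvectors of $\frac1N\sum_i\bar x_i\bar x_i^T$ with the $m=\lceil d/2\rceil$ smallest eigenvalues. These eigenvalues are at most $2R^2/d$. On the event (11) for the noise matrix, the left side of (6) is at most

$$(\sqrt2R+3s)^2/d\le25R^2/d\le\alpha/8 .$$

Absorb the noise orthogonal to $V$ into $\bar x_i$, and put $\rho=s/\sqrt d$. Since $m\ge d/2\ge L$, we have $\gamma_0\ge\gamma:=s^2/(320\sqrt{dL})$. The condition on $N$ gives $\gamma\ge6(\alpha^3N)^{-1/2}$. Theorem 2 now applies, and $2\sqrt{320\log2}<30$. □

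### 6.3 Proof of Theorem 4

Here constants depend only on $\alpha,R,s$. We may assume $d\le N$, since otherwise the bound is trivial. Put $\rho=s/\sqrt d$. Let $U$ be spanned by the $d_0$ leading eigenvectors, and let $V=U^\perp$, which is nonzero. Write $x=u+z$ with $u\in U$ and $z\in V$.

**Step 1: a fixed class of functions.** Let $\mathcal C$ consist of the finite sums $\eta=\sum_ic_ik(\cdot,p_i)$ that satisfy the hypothesis of Lemma 2 together with

$$\sum_i|c_i|\le1,\qquad\sum_i|c_i||p_i|^2\le16R^2 .$$

On the event (11), $V$ is quiet, because $(\sqrt\alpha/8+3\rho)^2\le\alpha/8$. Also $\frac1N\sum_i|x_i|^2\le(R+3)^2\le16R^2$. Hence, for every labeling, both functions $\pm\frac1N\sum_ir_ik(\cdot,x_i)$ lie in $\mathcal C$. By (4), it suffices to bound the number of data points in $\{\eta=\alpha\}$, uniformly over those $\eta\in\mathcal C$ for which $\{\eta>\alpha\}$ contains no data point.

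Splitting the centers at radius $|x|/2$ gives $|\eta(x)|\le e^{-|x|^2/4}+64R^2/|x|^2$. All these level sets therefore lie in a centered ball $B_0$ of constant radius. Let $B_1$ be the centered ball whose radius is larger by $1/\alpha$.

**Step 2: the maximizers along $V$.** For $\eta\in\mathcal C$, put $\Psi(u,z)=e^{|z|^2}(\eta(u+z)-\alpha)$. By Lemma 2, $\Psi$ is $\alpha$-strongly concave in $z$. Since $|\nabla_z\Psi(u,0)|\le1$, its maximizer $z^*(u)$ has norm at most $1/\alpha$. Put

$$M(u)=\Psi(u,z^*(u)),\qquad H(u)=\nabla_z^2\Psi(u,z^*(u)).$$

The holomorphic extension of the kernel satisfies $|k(x,p)|\le e^{|\operatorname{Im}x|^2}$. By Cauchy's estimates, the derivatives of $\Psi$ up to order three have operator norm at most $C$ on complex balls of constant radius.

Fix a real $u_0\in B_1\cap U$. Since $\|H(u_0)^{-1}\|\le1/\alpha$, there are constants $c,c'$ such that, for complex $u$ with $|u-u_0|\le c'$, the map

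$$z\mapsto z-H(u_0)^{-1}\nabla_z\Psi(u,z)$$

is a contraction of the complex ball $|z-z^*(u_0)|\le c$. Its fixed point extends $z^*$ holomorphically. Thus the entries of $z^*,M,H$ are holomorphic and bounded by $C$ on $|u-u_0|\le c'$. There are at most $3d^2$ entries.

**Step 3: a finite partition.** Put $\tau=c/d$ with $c$ small, and put $\delta=\alpha\tau/5$ and $t=\rho/N$. We use two covering estimates.

First, cover $B_1\cap U$ by a constant number of sufficiently small balls. On each, truncate the Taylor series of every entry at degree $C\log(d/\varepsilon_1)$ and round its coefficients. This covers the triples $(z^*,M,H)$ to uniform accuracy $\varepsilon_1$ in norm. The logarithm of the size of the cover is at most $Cd^2\log^{d_0+1}(d/\varepsilon_1)$.

Second, $\mathcal C$ has a uniform $3\varepsilon_2$-cover whose size has logarithm at most $Cd\varepsilon_2^{-2}\log(1/\varepsilon_2)$. To see this, discard the centers with $|p_i|>4R/\sqrt{\varepsilon_2}$, which have total weight at most $\varepsilon_2$. The functions $k(\cdot,p)$ are unit vectors in the reproducing kernel Hilbert space (RKHS), whose norm dominates the uniform norm. By Maurey's argument [15], the remaining sum is within $\varepsilon_2$ of an average of $\lceil\varepsilon_2^{-2}\rceil$ terms of the form $0$ or $\pm k(\cdot,p_i)$. Finally, round these centers to an $\varepsilon_2$-net.

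Take $\varepsilon_1=c\delta t^2$ and $\varepsilon_2=c\delta^3$, with $c$ small. The two covers partition $\mathcal C$ into $\mathcal K$ cells, where

$$\Lambda:=\log(N\mathcal K)\le C\big(d^2L^{d_0+1}+d^8\big).$$

In each cell fix a representative $\Psi_0$, with maximizer $z_0^*$, and put $\theta(x)=|z-z_0^*(u)|$. We claim that every $\Psi$ in the cell satisfies

$$|\Psi-\Psi_0|\le\delta\theta^2\qquad\text{on }B_1\cap\{\theta\ge t/2\}. \tag{12}$$

Expanding each function to second order about its own maximizer gives $|\Psi-\Psi_0|\le C_1(\theta^3+\varepsilon_1)$. This proves (12) when $\theta\le\delta/(2C_1)$. For larger $\theta$, use $|\Psi-\Psi_0|\le C\varepsilon_2$.

**Step 4: counting.** For each cell define

$$E=\{x\in B_0:\theta\ge t,\ |\Psi_0|\le\delta\theta^2\},\qquad E'=E\cup\{\theta<t\},$$

and let $\mathcal T(u+z)=u+z+\tau(z_0^*(u)-z)$. By (12), $\{\eta=\alpha\}\subseteq E'$ for every $\eta$ in the cell. For $x\in E$ we have $\mathcal Tx\in B_1$ and $\theta(\mathcal Tx)=(1-\tau)\theta(x)\ge t/2$. Strong concavity and (12) then give

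$$\Psi(\mathcal Tx)\ge(\alpha\tau/2-2\delta)\,\theta(x)^2>0 .$$

Thus $\mathcal TE\subseteq\{\eta>\alpha\}$ for every $\eta$ in the cell.

Let $\mu$ be the sum of the laws of the $x_i$. Each law has a $Cd$-Lipschitz log-density on $B_1$. The map $\mathcal T$ is injective, moves points of $B_0$ by at most $C\tau$, and has Jacobian $(1-\tau)^{d-d_0}$. By the choice of $\tau$, we get $\mu(E)\le2\mu(\mathcal TE)$. Conditioning on $u$ and using one coordinate of $z$ gives $\mu\{\theta<t\}\le Nt/\rho=1$. Hence $\mu(E')\le2\mu(\mathcal TE)+1$.

If $\mu(\mathcal TE)>\Lambda$, then $\mathcal TE$ contains no data point with probability at most $e^{-\Lambda}$. Otherwise, the number $X$ of data points in $E'$ satisfies $\mathbb Ee^X\le e^{2\mu(E')}$, so $\mathbb P(X>5\Lambda+2)\le e^{-\Lambda}$. Take a union bound over the cells and the failure of (11). Accounting for both signs, $|S|\le10\Lambda+4$ with probability at least $1-2/N$. □

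### 6.4 Proof of Theorem 5

The residual $r^j$ does not depend on $b_j$. Hence $\langle r^j,\phi_j\rangle_N=a\cos(b_j+\theta)$, where $a\ge0$ and $\theta$ are independent of $b_j$.

Let $t>0$. The event $0\le v_j<\alpha t^2$ requires $a\ge\alpha$, and it confines $|\cos(b_j+\theta)|$ to an interval of length at most $t^2$. This variable has an increasing density on $[0,1]$. For $t\le1$, the event therefore has probability at most $\frac2\pi\arccos(1-t^2)\le t$. For $t>1$, the bound $t$ is trivial. By (5) and Theorem 1(a),

$$\mathbb E|S|\le Dt+\frac{\log2}{4\alpha^2t^2}.$$

Taking $t=0.7(\alpha^2D)^{-1/3}$ gives the result. □

### 6.5 Proof of Theorem 6

We use two standard Rademacher bounds [2]. For $n$ i.i.d. examples and a 1-Lipschitz loss, the expected uniform deviation of the empirical risk is $O(a/\sqrt n)$ over the RKHS ball of radius $a$. It is $O(a\sqrt{\log(2D)/n})$ over combinations of $D$ features bounded by 1 with $\|w\|_1\le a$.

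**(a)** By Gaussian and chi-squared tail bounds, with probability at least $1-1/N$ every pair $i\ne j$ satisfies

$$\big|\,|x_i-x_j|^2-|\bar x_i-\bar x_j|^2-2\,\big|\le C\sqrt{L/d}.$$

Let $\bar F$ be the objective with kernel entries $e^{-2-|\bar x_i-\bar x_j|^2}$. The diagonal entries contribute at most $\|w\|_1/N$ to the difference between $F$ and $\bar F$. Hence $|F-\bar F|\le C\sqrt{L/d}$ on the ball $\|w\|_1\le1/\alpha$, and $\hat w$ minimizes $\bar F$ on this ball up to an error $C\sqrt{L/d}$.

Put $W_g=\sum_{j:g_j=g}y_j\hat w_j$ and $T=\sum_gW_g$. In $\bar F$, the average margin of group $g$ is

$$\kappa\big(e^{-2}T+(1-e^{-2})W_g\big),\qquad\kappa=e^{-2}(1-e^{-4})/2 .$$

The vector $w(T)$ with entries $y_jT/N$ has norm $|T|\le\|\hat w\|_1$, and all its margins equal the mean of these averages. Margins are bounded, so strong convexity of $\ell$ on bounded intervals gives

$$\bar F(\hat w)\ge\bar F(w(T))+\frac cn\sum_g(W_g-T/n)^2. \tag{13}$$

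It follows that $\frac1n\sum_g(W_g-T/n)^2\le C\sqrt{L/d}$.

Since $\kappa e^{-2}/2>\alpha$, some small constant $T'>0$ has $\bar F(w(T'))\le\log2-c$. On the other hand, $\bar F(w(T))\ge\log2-|T|$. When $d/L$ is large, (13) therefore forces $|T|\ge c$.

If $\hat w$ had at most $n/2$ nonzero entries, at least half of the $W_g$ would vanish. Then $T^2/(2n^2)\le C\sqrt{L/d}$, which is false when $c_1$ is small.

**(b)** The data are $(2,1)$-noisy conditionally on centers $\bar x_i$ that are either $0$ or drawn from $P_1$, unless some center has norm greater than 2. That exception has probability at most $Ne^{-d/2}$. The upper bound follows from Theorem 3.

For the lower bound, we first show that the fitted function is close to $f^*$. For a signed measure $\nu$, put

$$f_\nu=\int k(\cdot,z)\,d\nu(z),\qquad\mathcal J(\nu)=\mathbb E\,\ell(yf_\nu(x))+\alpha_0\|\nu\|_{TV}.$$

By (7) and (8), the expectation of $k(x,z)$ times the residual of $f^*$ is $\eta^*(z)$. As a function of $|z|^2$, $\eta^*$ increases on $[0,1]$ to the value $\alpha_0$ and then decreases to zero. Also $\eta^*(0)\ge0$, because $e^q/q$ decreases on $(0,1)$. Hence $\int\eta^*d\nu\le\alpha_0\|\nu\|_{TV}$, with equality for $\nu^*$.

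It follows that $\mathcal J(\nu)-\mathcal J(\nu^*)$ is at least the expected remainder in the first-order expansion of the loss at $f^*$. Take $\hat\nu=\sum_j\hat w_j\delta_{x_j}$ and $\Delta=f_{\hat\nu}-f^*$. Since $|f^*|\le1$ and $|\Delta|\le2/\alpha_0$, this remainder is at least $c\min(\Delta^2,|\Delta|)\ge c\alpha_0\Delta^2/2$. Therefore

$$\mathcal J(\hat\nu)-\mathcal J(\nu^*)\ge c\alpha_0\|\Delta\|_{L^2(P_1)}^2 .$$

Let $\nu_0$ be the uniform probability measure on the data points with $\big||x_i|-1\big|\le N^{-1/3}$. With probability tending to one there are at least $cN^{2/3}$ such points. Given their norms, their directions are independent and uniform. Thus $f_{\nu_0}-f^*$ has RKHS norm $O_P(N^{-1/3})$, and $\mathcal J(\nu_0)\le\mathcal J(\nu^*)+O_P(N^{-1/3})$.

The measure $\nu_0$ is feasible in (1), so the first Rademacher bound gives $\mathcal J(\hat\nu)\le\mathcal J(\nu_0)+O_P(d/\sqrt N)$. With probability tending to one,

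$$\|\Delta\|_{L^2(P_1)}\le N^{-1/7}. \tag{14}$$

We now show that this accuracy requires many atoms. Put $q=q_1$ and $d\pi=e^{-q|z|^2}d(\hat\nu-\nu^*)$. For standard Gaussian $\xi$ and $a\in\mathbb C^d$, a Gaussian shift and (7) give

$$\mathbb E\big[\Delta(\xi/\sqrt d)\,e^{a\cdot\xi-a\cdot a/2}\big]=q^{d/2}e^{-q\,a\cdot a/d}\int e^{2q\,a\cdot z/\sqrt d}\,d\pi(z).$$

By Cauchy–Schwarz, the last integral has modulus at most $C\|\Delta\|_{L^2(P_1)}$ when $|a|\le1$. Write $z^I=\prod_{l\in I}z_l$. Cauchy's estimate on the polydisc of radius $d^{-1/2}$ gives, for index sets $I,I'$ of size $p$ and large $d$,

$$\Big|\int z^Iz^{I'}d\pi\Big|\le C\,2^p\Big(\frac d{2q}\Big)^{2p}\|\Delta\|_{L^2(P_1)}\le Cd^{2p}\|\Delta\|_{L^2(P_1)} .$$

These moments form a matrix of order $\binom dp$, with operator norm at most $Cd^{3p}\|\Delta\|_{L^2(P_1)}$. It is the difference of two matrices. The one from $\hat\nu$ has rank at most $\|\hat w\|_0$. The one from $\nu^*$ is the identity times

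$$\frac{e^{-q}}{d(d+2)\cdots(d+2p-2)}\ge e^{-1}(3d)^{-p}.$$

If $\|\hat w\|_0<\binom dp$, the first matrix has a null vector, and so $\|\Delta\|_{L^2(P_1)}\ge cd^{-5p}$. For $p=\lfloor L/(40\log d)\rfloor$ this is at least $cN^{-1/8}$, which contradicts (14). Since $p\le\sqrt d$, we conclude for large $N$ that

$$\|\hat w\|_0\ge\binom dp\ge d^{p/2}\ge N^{1/100}.$$

**(c)** The paired features are features with phases $0$ and $-\pi/2$ that share a frequency, so we treat both cases together. Condition on the phases. Put $T=\sum_jw_j\cos b_j$ and $\psi(t)=\frac12(\ell(t)+\ell(-t))$. Then

$$F(w)=\frac12\ell(T)+\frac1{2d}\sum_{l=1}^d\psi\Big(\sum_jw_j\cos(\omega_{jl}+b_j)\Big)+\frac18\|w\|_1 .$$

The terms are i.i.d. over $l$. By the second Rademacher bound, $F$ is within $o_P(1/D)$ of its expectation, uniformly on the ball $\|w\|_1\le8$. This ball contains every minimizer.

For fixed $l$, the variables $\cos(\omega_{jl}+b_j)$ are pairwise uncorrelated in both cases. They have means $e^{-1}\cos b_j$ and variances in $[1/3,1]$. Since $\psi''$ lies between two positive constants on $[-8,8]$,

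$$c\|w\|_2^2\le\mathbb EF(w)-G(T)-\tfrac18(\|w\|_1-|T|)\le C\|w\|_2^2, \tag{15}$$

where $G(T)=\frac12\ell(T)+\frac12\psi(T/e)+\frac18|T|$. The right derivative of $G$ at zero is negative, so $G$ has a minimizer $T_0\in(0,8\log2]$.

Suppose $n$ phases lie within $t\le1/2$ of zero modulo $2\pi$. Give each of them the weight $T_0/(n\cos b_j)$. This vector has $T=T_0$ and $\|w\|_1\le T_0(1+t^2)\le8$. Compare it with $\hat w$ using (15), and write $\hat T$ for the value of $T$ at $\hat w$. With probability tending to one,

$$G(\hat T)-G(T_0)+c\|\hat w\|_2^2\le C(t^2+1/n).$$

When the right side tends to zero, $|\hat T|\ge c$. Then

$$\|\hat w\|_0\ge\frac{\hat T^2}{\|\hat w\|_2^2}\ge\frac{c}{t^2+1/n}.$$

For random phases, take $t=D^{-1/3}$, so that $n\ge D^{2/3}/4$ with probability tending to one. For paired features, take $t=0$ and $n=D/2$. □
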